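# Persistent Entropy Detects the Ising and Potts Transitions and Inherits Their Critical Exponents

Claude

*Autonomous unpublished manuscript*

**Abstract.** Persistent entropy is used to locate phase transitions in spin systems, but the evidence that it responds to a thermodynamic singularity has been numerical. We prove that it does. In a window of volume $v$, the persistent entropy of the degree-zero Vietoris–Rips barcode of a spin configuration is $\log v+E(\beta)+o(1)$, and we show that $E$ is controlled by void probabilities. For the Ising model in every dimension $d\ge2$, the critical point is the only point where $E$ has unbounded right-hand slope, and persistent entropy reproduces the magnetic critical exponents. For every Potts model, $E$ jumps at the critical point if and only if the transition is discontinuous. For the planar Ising model, $E$ has Onsager's singularity $t\log(1/t)$ on the disordered side, where the density of points is constant, and Yang's singularity $t^{1/8}$ on the ordered side. After max-pooling, the increments of persistent entropy are comparable to those of energy plus magnetization, for every Potts model, every $d\geq 2$ and every homological degree below $d$.

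## 1 Introduction

An equilibrium phase transition is a singularity that appears in the infinite-volume limit. It has a location, an order and, when it is continuous, critical exponents. An observable proposed as a detector should recover these data, and it should not produce a comparable signal elsewhere.

Persistent homology has been tested numerically in this role on many lattice models [7, 9, 23], following earlier work on Betti numbers of spin domains [4]. Persistent entropy [6] reduces a barcode to one number, which makes it a convenient candidate. Laws of large numbers for persistence diagrams are known [17], but they do not describe how the limit depends on temperature. The Euler characteristic can be written in terms of local spin observables [5]. Persistent entropy has no such expression, since it depends on connections of unbounded range.

Gutiérrez-del-Pozo, Rucco and Paluzo-Hidalgo [16] asked when a transition must be visible to persistent entropy. They obtained an entropy gap under the hypothesis that the persistence weights condense onto a bounded number of bars. For the point clouds of a large lattice system, this hypothesis fails at every temperature (Remark 1). Loftus [20] raised a second difficulty. In his Ising and Potts simulations, almost all of the degree-zero signal is explained by the changing density of points.

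It has therefore been unclear whether the persistent entropy of a short-range model is singular at the critical point, and whether any singularity survives at fixed density. We answer both questions affirmatively. To our knowledge, no critical exponent of persistent entropy had previously been determined rigorously for such a model.

**Contributions of this work.** First, we prove a model-agnostic comparison theorem for Gibbs states (Theorem 1). It bounds changes of persistent entropy above and below in terms of the probabilities that finite regions contain no points. It needs no mixing assumption, so it applies at criticality. It also holds after the logarithm of the number of bars is subtracted.

Second, we apply it to the full, untruncated degree-zero barcode of a configuration. Persistent entropy determines the order of every Potts transition (Theorem 2). It locates the Ising critical point and has the magnetic exponents in every dimension (Theorem 3). In the plane, we find its singularity on both sides of the transition for two and three colours (Theorem 4).

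Third, for max-pooled configurations we prove a two-sided comparison with the thermodynamic observables in all homological degrees and throughout any compact range of temperatures (Theorem 5).

## 2 Background

Throughout, $d\ge2$ and $\Lambda_n=[-n,n]^d\cap\mathbb Z^d$. Distances are taken in the maximum norm, while *connected* refers to nearest-neighbour adjacency. The symbol $\sum_{[\Gamma]}$ denotes a sum over translation classes of finite nonempty subsets of $\mathbb Z^d$. Positive constants $c,C$ may change from line to line, and $f\asymp g$ means $c\le f/g\le C$.

### 2.1 Persistent Homology

The Vietoris–Rips complex of $X\subset\mathbb Z^d$ at scale $r$ consists of the subsets of diameter at most $r$. Axis-parallel cubes that meet pairwise have a common point, so this complex is the nerve of the closed cubes of side $r$ centred on $X$. Its barcode, over any fixed field, is therefore that of the union of these cubes. All bars have integer endpoints.

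**Definition 1 (Cluster densities).** For an integer $r\ge0$, the *$r$-clusters* of $X$ are the vertex sets of the components at scale $r$. If $X$ is random with translation-invariant law $\mu$, put
$$P_r(\Gamma)=\mu(\Gamma\text{ is an $r$-cluster}),\qquad N(r)=\sum_{[\Gamma]}P_r(\Gamma)=\mathbb E_\mu\!\left[\frac{\mathbf 1_{0\in X}}{|\Gamma_r(0)|}\right],$$
where $\Gamma_r(x)$ is the $r$-cluster of $x$. The density of $X$ is $\rho=N(0)$.

We need a lattice version, with constant one, of the classical bound on $d$-th powers of edge lengths in a minimal spanning tree (see [24]).

**Lemma 1 (Volume inequality).** We have $\sum_{r\ge0}(2r+1)N(r)\le1$.

*Proof.* For $\Gamma\subset\mathbb Z^d$ write $\Gamma^{(r)}=\Gamma+\{0,\dots,r\}^d$. Let $\Gamma$ be finite and nonempty, let $r\ge1$, and pass from $\Gamma^{(r-1)}$ to $\Gamma^{(r)}$ by thickening one coordinate at a time. The $i$-th step adds a point on every line in direction $i$ that meets the current set. There are at least $(r+1)^{i-1}r^{d-i}$ such lines. Hence
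$$|\Gamma^{(r)}\setminus\Gamma^{(r-1)}|\ge(r+1)^d-r^d\ge2r+1 .$$
Distinct $r$-clusters have disjoint thickenings $\Gamma^{(r)}$. By translation invariance,
$$\mu(0\in X^{(r)})-\mu(0\in X^{(r-1)})\ge(2r+1)N(r).$$
Sum over $r\ge1$ and use $\mu(0\in X^{(0)})=N(0)$. ∎

### 2.2 Persistent Entropy

A barcode $D$ with lifetimes $\ell_i$ has weights $p_i=\ell_i/\sum_j\ell_j$ and persistent entropy
$$\mathrm{PE}(D)=-\sum_ip_i\log p_i=\log\sum_i\ell_i-\frac{\sum_i\ell_i\log\ell_i}{\sum_i\ell_i}.$$
Let $D_n$ be the degree-zero barcode of $X\cap\Lambda_n$ without its infinite bar, and let $S_n$ be its number of bars.

Put $w_r=(r+1)\log(r+1)-r\log r$, so that $w_0=0$ and $w_1=2\log2$. For $r\ge1$ we have $0<w_{r+1}-w_r\le\log(27/16)<2/3$. Therefore
$$w_1\le w_r\le w_1+\tfrac23(r-1)\qquad(r\ge1).\tag{1}$$

**Definition 2 (Entropy constants).** For $\rho>0$, set
$$L=\sum_{r\ge0}N(r),\qquad A=\sum_{r\ge1}w_rN(r),\qquad E=\log L-\frac AL,\qquad \bar E=E-\log\rho .$$

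**Proposition 1 (Thermodynamic limit).** If $\mu$ is ergodic and $\rho>0$, then almost surely
$$\mathrm{PE}(D_n)-\log|\Lambda_n|\to E(\mu),\qquad \mathrm{PE}(D_n)-\log S_n\to\bar E(\mu).$$
Both constants are weakly continuous on translation-invariant laws of positive density.

*Proof.* Let $\nu_n(r)$ count the $r$-clusters of $X\cap\Lambda_n$. It differs from $\sum_{x\in X\cap\Lambda_n}|\Gamma_r(x)|^{-1}$ by $O(rn^{d-1})$. The ergodic theorem gives $\nu_n(r)/|\Lambda_n|\to N(r)$.

Exactly $\nu_n(r)-1$ bars are longer than $r$. Thus
$$\sum_i\ell_i=\sum_{r\ge0}(\nu_n(r)-1),\qquad\sum_i\ell_i\log\ell_i=\sum_{r\ge1}w_r(\nu_n(r)-1).$$
A cube with $r+1$ sites per side meets at most one cluster, so $\nu_n(r)-1\le2^d|\Lambda_n|(r+1)^{-d}$. Dominated convergence gives the limits.

Each $N(r)$ is the mean of a uniform limit of local functions. By Lemma 1 and $w_r=o(r)$, the series for $L$ and $A$ converge uniformly in $\mu$. This proves continuity. ∎

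**Remark 1 (Absence of condensation).** Every weight of $D_n$ is at most $2n/S_n\to0$, and $\mathrm{PE}(D_n)/\log S_n\to1$. So the condensation hypothesis of [16] fails for large $n$, and a transition has to be read from the constant-order term. The quantity $-\bar E\ge0$ is the limiting relative entropy of the weights with respect to uniform weights. It depends only on the distribution of lifetimes.

### 2.3 Gibbs States

A configuration $\sigma\in\{0,\dots,q-1\}^{\mathbb Z^d}$ defines the cloud $X=\{x:\sigma_x\ne0\}$. An *interaction* is a real function $\Phi$ of the spins in $\{0,1\}^d$ that vanishes when all of them are $0$. Its Hamiltonian is $\sum_x\Phi(\sigma|_{x+\{0,1\}^d})$, and $\|\Phi\|$ is its supremum norm.

If $\|\Phi\|\le K$, then in any Gibbs state each spin value has conditional probability at least some $\kappa=\kappa(d,q,K)>0$, given all other spins. In particular $\rho\ge\kappa$, and the *void probabilities*
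$$V(W)=\mu(X\cap W=\emptyset)$$
satisfy $\kappa^{|W|}\le V(W)\le(1-\kappa)^{|W|}$.

## 3 Persistent entropy as a detector of thermodynamic singularities

We compare two states $\mu,\mu'$, marking with a prime the quantities that belong to the second. From now on, **$F$ denotes either $E$ or $\bar E$.**

**Definition 3 (Void order and void distance).** The state $\mu'$ is *emptier* than $\mu$ if $V'(W)\ge V(W)$ for every finite $W$. For $1\le M\le\infty$, let
$$\mathfrak d_M(\mu,\mu')=\sup\left\{\frac1{|W|}\left|\log\frac{V'(W)}{V(W)}\right|:\ W\text{ finite and connected},\ 1\le|W|\le M\right\}.$$

**Theorem 1 (Comparison of persistent entropies).** Let $\mu,\mu'$ be translation-invariant Gibbs states for interactions $\Phi,\Phi'$ of norm at most $K$. The following hold with constants depending only on $d,q,K$.

(i) For every $1\le M\le\infty$,
$$|F(\mu)-F(\mu')|\le C\bigl(\|\Phi-\Phi'\|+\mathfrak d_M(\mu,\mu')+1/M\bigr).$$

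(ii) If $\mu'$ is emptier than $\mu$ and $\rho'\ge0.48$, then
$$F(\mu)-F(\mu')\ge c\bigl(V'(\Lambda_1)-V(\Lambda_1)\bigr)-C\|\Phi-\Phi'\|.$$

*Proof.* **Step 1: Erasing a cluster.**

We use a classical factorization of cluster probabilities (cf. [19]). Let $r\ge1$, and let $\Gamma$ be a finite set with a single component at scale $r$. It is an $r$-cluster of $X$ exactly when $X\cap(\Gamma+\Lambda_r)=\Gamma$. Every unit cube meeting $\Gamma$ lies in $\Gamma+\Lambda_r$. The Gibbs property in $\Gamma$ therefore gives
$$P_r(\Gamma)=\zeta(\Gamma)\,V(\Gamma+\Lambda_r),\qquad\zeta(\Gamma)=\sum_{\eta\in\{1,\dots,q-1\}^\Gamma}e^{-H(\eta)},\tag{2}$$
where $H(\eta)$ is the energy of $\eta$ extended by zeros. At most $2^d|\Gamma|$ cubes contribute to this energy. With $\varepsilon=2^d\|\Phi-\Phi'\|$, we get
$$\zeta'(\Gamma)\ge e^{-\varepsilon|\Gamma|}\zeta(\Gamma),\qquad\zeta'(\{0\})\ge c.\tag{3}$$

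We also need the bound
$$\pi(r):=\sum_{[\Gamma]}|\Gamma|P_r(\Gamma)\le Ce^{-cr^d}.\tag{4}$$
Here $\pi(r)\le1$ is the probability that the origin lies in a finite $r$-cluster. Tile $\mathbb Z^d$ by cubes with $\lceil r/2\rceil$ sites per side. Points in cubes that touch, even at a corner, are within distance $r$. If the origin lies in a finite cluster, its cube is therefore surrounded by a circuit of empty cubes in a coordinate plane. This has probability at most $\sum_{j\ge4}j4^j(1-\kappa)^{j(r/2)^d}$, which proves (4).

**Step 2: Comparing cluster densities.**

Fix $r\ge1$ and write $W=\Gamma+\Lambda_r$. This set is connected, and $|W|\le(2r+1)^d|\Gamma|$. If $|W|\le M$, then (2) and (3) give
$$P_r(\Gamma)-P'_r(\Gamma)\le(\varepsilon+\mathfrak d_M)|W|P_r(\Gamma).$$
If $|W|>M$, the left side is at most $|W|P_r(\Gamma)/M$. Sum over $[\Gamma]$, apply (4), and then exchange the two states. This yields
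$$|N'(r)-N(r)|\le Ce^{-cr^d}(\varepsilon+\mathfrak d_M+1/M).\tag{5}$$
The bound also holds for $r=0$, since $\rho=1-V(\{0\})$.

Now suppose that $\mu'$ is emptier than $\mu$. Then $\rho'\le\rho$, and (2) and (3) give
$$P'_r(\Gamma)-P_r(\Gamma)\ge\zeta'(\Gamma)\bigl(V'(W)-V(W)\bigr)-\varepsilon|\Gamma|P_r(\Gamma).$$
The first term on the right is nonnegative. Keeping it only for $r=1$ and $\Gamma=\{0\}$, we obtain
$$N'(r)-N(r)\ge c\,\mathbf 1_{r=1}\bigl(V'(\Lambda_1)-V(\Lambda_1)\bigr)-\varepsilon\pi(r)\qquad(r\ge1).\tag{6}$$

**Step 3: The upper bound.**

The quantity $F$ is a smooth function of $\rho,L,A$, which are linear in $N$. By the mean value theorem,
$$F(\mu)-F(\mu')=\sum_{r\ge0}\gamma_r\bigl(N'(r)-N(r)\bigr),\tag{7}$$
where $\gamma_r=-\partial F/\partial N(r)$ is evaluated at a convex combination of $N$ and $N'$. For the rest of the proof, $N,\rho,L,A$ refer to that combination. It still satisfies Lemma 1. With $a=A/L$,
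$$\gamma_r=\frac{w_r-1-a}{L}\quad(r\ge1),\qquad
\gamma_0=\begin{cases}-(1+a)/L,&F=E,\\ (L/\rho-1-a)/L,&F=\bar E.\end{cases}$$
Since $\kappa\le\rho\le L\le1$ and $A\le1$, we have $|\gamma_r|\le C(r+1)$. Now (5) and (7) prove (i).

**Step 4: Signs at high density.**

Under the hypotheses of (ii), the combination has $\rho\ge0.48$. Put $a_0=w_1-1>0.386$. Then
$$a_0\rho-\tfrac13(1-\rho)>0.01.\tag{8}$$
By (1), $w_r-a_0\le(2r+1)/3$ for $r\ge1$. Lemma 1 and (8) give
$$A-a_0L=\sum_{r\ge1}(w_r-a_0)N(r)-a_0\rho\le\tfrac13(1-\rho)-a_0\rho<-0.01 .$$
Hence $\gamma_r\ge(a_0-a)/L\ge0.01$ for every $r\ge1$.

Lemma 1 and (8) also give $L\le\rho+(1-\rho)/3\le w_1\rho$. Therefore
$$a\ge\frac{w_1(L-\rho)}L\ge\frac L\rho-1,$$
and $\gamma_0\le0$ for both choices of $F$. The term $r=0$ in (7) is thus nonnegative. Inserting (6) into the other terms and using (4) proves (ii). ∎

**Remark 2 (Mechanism).** By (2), the density of long bars is a positive combination of void probabilities, with coefficients that depend smoothly on the interaction. When all void probabilities move in the same direction, their singular parts cannot cancel. The volume inequality then prevents cancellation inside the entropy. It matters that $0.48<1/2$, since $1/2$ is the density of the critical Ising cloud.

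## 4 Applications to ferromagnets

### 4.1 The order of the Potts transition

#### Model and setup

The $q$-state Potts model, $q\ge2$, has weights $\exp\bigl(-\beta\sum_{xy}\mathbf 1_{\sigma_x\ne\sigma_y}\bigr)$, where the sum runs over nearest-neighbour edges. Let $\mu_\beta$ be the infinite-volume state with boundary colour $0$. It is translation invariant and mixing. In the ordered phase, $X$ is the set of sites that do not carry the dominant colour.

Write $F(\beta)=F(\mu_\beta)$ and
$$u(\beta)=\mu_\beta(\sigma_0=\sigma_{e_1}),\qquad m(\beta)=\frac{q\,\mu_\beta(\sigma_0=0)-1}{q-1},\qquad\tau=u+m .$$
Up to normalization, $u$ is the energy and $du/d\beta$ is the specific heat. The critical point is $\beta_c=\inf\{\beta:m(\beta)>0\}$, and the transition is *discontinuous* if $m(\beta_c)>0$. The density $\rho=(1-1/q)(1-m)$ is constant for $\beta<\beta_c$.

Fix a compact interval $I\subset(0,\infty)$ with $\beta_c$ in its interior. Constants may depend on $d,q,I$. For $\beta<\beta'$ in $I$, write $\delta f=f(\beta')-f(\beta)$.

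We use standard facts about the wired random-cluster measure $\phi_p$, where $p=1-e^{-\beta}$ [15]. It satisfies the FKG inequality and increases stochastically with $p$. Giving colour $0$ to its infinite components and independent uniform colours to its finite components produces $\mu_\beta$. Conversely, given the spins, monochromatic edges are open independently with probability $p$. In particular $m=\phi_p(0\leftrightarrow\infty)$ and $\phi_p(\omega_e)=pu$, where $\omega_e$ indicates that $e$ is open.

If $W$ is connected, $T$ is a spanning tree of $W$ and $x\in W$, then
$$V(W)=p^{-|T|}\,\phi_p(T\text{ open})\,\frac{1+(q-1)\phi_p(x\leftrightarrow\infty\mid T\text{ open})}q.\tag{9}$$
This follows by computing in both directions the probability that $W$ has colour $0$ and $T$ is open.

**Lemma 2.** For $\beta<\beta'$ in $I$:

(a) $\delta V(W)\ge0$ for all finite $W$, and $\delta V(W)\ge\frac12q^{-|W|}\delta\tau$ if $W$ contains two neighbours;

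(b) $\delta u\ge c\,\delta\beta$;

(c) $\delta V(W)\le C^{|W|}\delta\tau$ if $W$ is connected.

*Proof.* Write $x\sim y$ if $x,y$ lie in the same open component or both lie in infinite ones. For neighbours, $u=1/q+(1-1/q)\phi_p(x\sim y)$.

(a) We have $V(W)=\phi_p[q^{-f_W}]$, where $f_W$ counts the finite open components meeting $W$. In a monotone coupling $\omega\le\omega'$, the number $f_W$ cannot increase. For neighbours $x,y\in W$, it strictly decreases if either $x\sim y$ or $x\leftrightarrow\infty$ holds in $\omega'$ but not in $\omega$. This has probability at least $\max(\delta u,\delta m)$, and it raises $q^{-f_W}$ by at least $q^{-|W|}$.

(b) In a finite wired box,
$$\frac{d}{dp}\phi_p(B)=\frac1{p(1-p)}\sum_e\operatorname{Cov}_p(\mathbf 1_B,\omega_e).\tag{10}$$
Take $B=\{x\sim y\}$, with the boundary in place of infinity. All terms are nonnegative by FKG. The covariance for $e=xy$ is $\phi_p(\omega_e)\phi_p(x\not\sim y)\ge c$. Integrate and let the box grow.

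(c) The factor $p^{-|T|}$ in (9) decreases with $p$. The monotone coupling therefore gives $\delta V(W)\le p^{-|T|}\bigl(|T|\,\delta(pu)+\delta m\bigr)$. Now use $\delta(pu)\le\delta u+\delta\beta$ and (b). ∎

#### Results

**Theorem 2 (Order of the transition).** Let $q\ge2$ and $d\ge2$.

(a) If $\beta<\beta'$ lie in $I$ and $\rho(\beta')\ge0.48$, which is automatic for $\beta'<\beta_c$, then
$$F(\beta)-F(\beta')\ge c\,\delta\tau-C\,\delta\beta .$$

(b) The function $E$ is discontinuous at $\beta_c$ if and only if the transition is discontinuous.

By (a), the slope of $F$ diverges as $\beta\uparrow\beta_c$ whenever the specific heat does. By (b) and [10, 13], in the plane $E$ jumps at $\beta_c$ exactly when $q\ge5$.

#### Relation to the general theorem

*Proof of Theorem 2.* Part (a) follows from Theorem 1(ii) and Lemma 2(a).

If $m(\beta_c)=0$, the Gibbs state at $\beta_c$ is unique [2]. Hence $\mu_\beta\to\mu_{\beta_c}$ as $\beta\to\beta_c$, and $E$ is continuous there by Proposition 1.

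Suppose $m(\beta_c)>0$. Then $q\ge3$, because the Ising transition is continuous [3, 25]. If $\rho(\beta_c)\ge0.48$, part (a) gives
$$\liminf_{\beta\uparrow\beta_c}E(\beta)\ge E(\beta_c)+c\,m(\beta_c).$$
Otherwise $E(\beta_c)\le\log\rho(\beta_c)<\log0.48$. For $\beta<\beta_c$ we have $\rho\ge2/3$, while (1) and Lemma 1 give $A\le w_1(1-\rho)/3$. Thus
$$E(\beta)\ge\log\rho-\frac A\rho\ge\log\frac23-\frac{\log2}3>\log0.52 .$$
So $E$ is discontinuous in this case too. ∎

### 4.2 The Ising model in every dimension

#### Model and setup

Let $q=2$ and $s_x=1-2\sigma_x$. For $h\ge0$, let $\mu_{\beta,h}$ be the state with the additional weight $\exp(h\sum_x\mathbf 1_{\sigma_x=0})$, and let $m(\beta,h)$ be its magnetization. The susceptibility is $\chi(\beta)=\sum_x\operatorname{Cov}_{\mu_\beta}(s_0,s_x)$. Let $\mu_\beta^{\rm maj}$ be $\mu_\beta$ with the colours exchanged. Its cloud consists of the majority spins.

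We use three known results.

- The susceptibility is finite for every $\beta\ne\beta_c$ [1, 11].
- We have $m(\beta_c)=0$ [3, 25]. For small $t,h>0$, we have $m(\beta_c+t)\ge c\,t^{1/2}$ and $m(\beta_c,h)\ge c\,h^{1/3}$ [1].
- For nonnegative fields, $\operatorname{Cov}(s_x,s_y)$ is nonincreasing in each field. This is the GHS inequality [14]. It implies that $m(\beta,\cdot)$ is concave and that $m(\beta,h)-m(\beta)\le h\chi(\beta)/2$.

#### Results

**Theorem 3 (Location and magnetic exponents).** Let $q=2$ and $d\ge2$.

(a) For $\beta<\beta'$ in $I$, and for small $t>0$,
$$|F(\beta')-F(\beta)|\le C(1+\chi(\beta))(\beta'-\beta),\qquad F(\beta_c)-F(\beta_c+t)\ge c\sqrt t .$$
Hence $\beta_c$ is the only point at which the right-hand difference quotients of $F$ are unbounded.

(b) For $\beta$ near $\beta_c$ and small $0\le h<h'$, uniformly,
$$F(\mu_{\beta,h})-F(\mu_{\beta,h'})\asymp m(\beta,h')-m(\beta,h).$$

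(c) As $\beta\downarrow\beta_c$, we have $F(\mu_\beta^{\rm maj})-F(\mu_\beta)\asymp m(\beta)$.

Persistent entropy thus reproduces the susceptibility, the critical isotherm and the spontaneous magnetization up to constant factors. This includes $d=3$, and the proof does not require the values of the exponents.

**Corollary 1 (Consistent onset detection).** Take one Ising configuration at each positive $\beta\in\epsilon\mathbb Z$. Let $\hat\beta_{n,\epsilon}$ be the first grid point in $I$ with
$$\mathrm{PE}(D_n(\beta))-\mathrm{PE}(D_n(\beta+2\epsilon))>\epsilon^{3/4}.$$
For every $\eta>0$ and every sufficiently small $\epsilon$, almost surely $|\hat\beta_{n,\epsilon}-\beta_c|\le\eta$ for all large $n$.

#### Relation to the general theorem

*Proof of Theorem 3.* **Step 1: Void distances.**

For $W=\{x_1,\dots,x_j\}$, the chain rule gives
$$V(W)=\prod_{i=1}^j\frac{1+\mathbb E[s_{x_i}\mid s_{x_1}=\dots=s_{x_{i-1}}=1]}2.\tag{11}$$
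Under $\mu_{\beta,h}$ these conditional means are nonnegative. The conditioning amounts to infinite positive fields, so by GHS it can only reduce the response to an increase of $h$. Therefore
$$\mathfrak d_\infty(\mu_{\beta,h},\mu_{\beta,h'})\le m(\beta,h')-m(\beta,h)\qquad(0\le h<h').\tag{12}$$

**Step 2: Temperature.**

Put $h=2d(\beta'-\beta)$. In a finite box, the density of $\mu_{\beta,h}$ with respect to $\mu_{\beta'}$ is increasing in $s$. By FKG and Lemma 2(a), $V_\beta\le V_{\beta'}\le V_{\beta,h}$. Then (12) gives
$$\mathfrak d_\infty(\mu_\beta,\mu_{\beta'})\le d\,\chi(\beta)(\beta'-\beta).$$
Theorem 1(i) proves the first bound in (a). Since $\rho(\beta_c+t)\to1/2$, Theorem 2(a) proves the second.

**Step 3: Field.**

As $(\beta,h')\to(\beta_c,0)$, we have $m(\beta,h')\to0$ by upper semicontinuity. So the densities are eventually at least $0.48$. Expand
$$V(W)=2^{-|W|}\sum_{B\subset W}\mathbb E\prod_{x\in B}s_x .\tag{13}$$
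By the Griffiths inequalities, each term is nonnegative and increases with $h$. Write $g=m(\beta,h')-m(\beta,h)$. Theorem 1 and (12) give
$$cg-C(h'-h)\le F(\mu_{\beta,h})-F(\mu_{\beta,h'})\le Cg+C(h'-h).$$
For fixed small $h_1>h'$, concavity gives
$$\frac g{h'-h}\ge\frac{m(\beta,h_1)-m(\beta,h')}{h_1}\longrightarrow\frac{m(\beta_c,h_1)}{h_1}\ge c\,h_1^{-2/3}.$$
Here $m(\cdot,h_1)$ is continuous because the Gibbs state in a positive field is unique. Since $h_1$ is arbitrary, $h'-h=o(g)$. This proves (b).

**Step 4: The two phases.**

Exchanging colours reverses the signs of the odd terms in (13). Hence $\mu_\beta$ is emptier than $\mu_\beta^{\rm maj}$, and their values of $V(\Lambda_1)$ differ by at least $c\,m(\beta)$. The two states have the same interaction, so Theorem 1(ii) gives the lower bound in (c).

Ding, Song and Sun [8] proved that the difference between the means of a spin under plus and minus boundary conditions is largest when the external field vanishes. Infinite fields are allowed in this comparison. Corresponding factors in (11) for the two states therefore differ by at most $m(\beta)$. Each factor is at least $\kappa$, so $\mathfrak d_\infty\le m(\beta)/\kappa$. Theorem 1(i) gives the upper bound. ∎

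*Proof of Corollary 1.* By Proposition 1, the finitely many observed differences converge to $E(\beta)-E(\beta+2\epsilon)$. For $\beta\le\beta_c-\eta$ these limits are $O_\eta(\epsilon)$, because $\chi$ is increasing below $\beta_c$. At the last grid point $\beta\le\beta_c$, Theorem 2(a) bounds the limit below by $c\sqrt\epsilon-C\epsilon$. For small $\epsilon$, the threshold $\epsilon^{3/4}$ lies strictly between these bounds. ∎

### 4.3 Planar critical exponents

#### Model and setup

Let $d=2$ and $q\in\{2,3\}$. The transition is continuous [13]. Let $p_c=1-e^{-\beta_c}$, and let $\xi=\xi(p)$ be the characteristic length of Duminil-Copin and Manolescu [12], denoted there by $L(p)$. It increases to infinity as $p$ approaches $p_c$ from either side.

Let $\Delta_p(R)$ be the difference between the wired and free probabilities in $\Lambda_R$ that an edge at the origin is open. It is nonincreasing in $R$. Put $\Delta=\Delta_{p_c}$ and
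$$\Sigma(p)=\sum_{R\le\xi(p)}R\,\Delta(R)^2 .$$
For $p\ne p_c$ near $p_c$, formula (10) holds in infinite volume for local events. We use the following estimates from [12, Theorems 1.3, 1.6, 1.11, 2.1 and Corollary 1.7], together with duality.

- **(D1)** $\Delta_p(R)\asymp\Delta(R)$ for $R\le\xi$.
- **(D2)** For $3n\le\xi$, the event $\mathcal C$ that a $6n\times2n$ rectangle is crossed lengthwise satisfies $\phi_p(\mathcal C)\ge c$ and $\frac d{dp}\phi_p(\mathcal C)\le C\Sigma(p)/\Delta(3n)$.
- **(D3)** For $2n\le\xi$, we have $\phi_p(B\cap B')\le C\phi_p(B)\phi_p(B')$ whenever $B$ depends on edges in $\Lambda_n$ and $B'$ on edges outside $\Lambda_{2n}$.
- **(D4)** $du/dp\asymp\Sigma(p)$ and $|p-p_c|\,\xi^2\Delta(\xi)\asymp1$.

We also need:

- **(D5)** $\Delta(R)\ge c/R$.

For $q=2$, (D5) follows from (D4) and the classical relation $\xi\asymp|p-p_c|^{-1}$. For $q=3$, it follows from $\Delta(R)=R^{-4/5+o(1)}$, proved in the recent preprint of Pei [22, Theorem 1.1]. Only the case $q=3$ of the next theorem uses that preprint.

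#### Results

**Theorem 4 (The planar singularity).** For $d=2$, $q\in\{2,3\}$ and $\beta\ne\beta_c$ near $\beta_c$,
$$F(\beta_c)-F(\beta)\asymp u(\beta)-u(\beta_c)+m(\beta).$$

Inserting the known behaviour of $u$ and $m$ [21, 22, 25] gives, as $t\downarrow0$:

| | $F(\beta_c-t)-F(\beta_c)$ | $F(\beta_c)-F(\beta_c+t)$ |
|---|---|---|
| $q=2$ | $\asymp t\log(1/t)$ | $\asymp t^{1/8}$ |
| $q=3$ | $t^{2/3+o(1)}$ | $t^{1/9+o(1)}$ |

**Remark 3 (Density).** For $\beta\le\beta_c$ the density is exactly $1-1/q$. A density-matched shuffled cloud, as in [20], has constant limiting entropy there. The singularity on this side is therefore due entirely to the arrangement of the points. Its amplitude may still be numerically small.

#### Relation to the general theorem

*Proof of Theorem 4.* **Step 1: The lower bound.**

Put $U=|u(\beta)-u(\beta_c)|$. By (D4), (D5) and the monotonicity of $\xi$ and $\Delta$,
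$$U\ge c|p-p_c|\Sigma(p)\ge c|p-p_c|\,\xi^2\Delta(\xi)^2\ge c/\xi .\tag{14}$$
Also $\Sigma(p)\ge c\log\xi\to\infty$, so $|\beta-\beta_c|=o(U)$. Theorem 2(a) now gives the asserted sign and lower bound.

By Theorem 1(i) with $M=\xi/3$ and (14), it remains to show
$$\mathfrak d_{\xi/3}(\mu_\beta,\mu_{\beta_c})\le C\bigl(U+m(\beta)\bigr).\tag{15}$$
Let $W\ni0$ be connected with $|W|=n\le\xi/3$, so that $W\subset\Lambda_{n-1}$. Let $T$ be a spanning tree of $W$. By (10),
$$\frac d{dp}\log\phi_p(T\text{ open})=\frac1{p(1-p)}\sum_eJ_e,\qquad J_e=\phi_p(\omega_e\mid T\text{ open})-\phi_p(\omega_e)\ge0 .$$
We claim that $\sum_eJ_e\le Cn\Sigma(p)$.

**Step 2: Edges in $\Lambda_{3n}$.**

If $e$ is at distance greater than $R$ from $W$, comparison of boundary conditions in a box around $e$ gives $J_e\le\Delta_p(R)$. For $1\le R\le3n$, a walk around $T$ covers $W$ by $Cn/R$ boxes of radius $R$. So at most $CnR$ edges lie within distance $2R$ of $W$. Summing over dyadic $R\le 3n$ and using (D1) and (D5),
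$$\sum_{e\subset\Lambda_{3n}}J_e\le Cn\sum_{R\text{ dyadic}}R\Delta(R)\le Cn\sum_{R\text{ dyadic}}R^2\Delta(R)^2\le Cn\Sigma(p).$$

**Step 3: The remaining edges.**

Let $\mathcal C_1,\dots,\mathcal C_4$ be the lengthwise crossings of $[-3n,3n]\times[n,3n]$ and its rotations. Their intersection $B$ has probability at least $c$, by (D2) and FKG. On $B$ there is an open circuit around $W$ in $\Lambda_{3n}\setminus\Lambda_{n-1}$.

Condition on the innermost such circuit and on the edges inside it. The exterior then has the same law as if all edges on and inside the circuit were conditioned to be open. This law dominates the exterior law under $\phi_p(\,\cdot\mid T\text{ open})$. Conditioning further on the increasing event $B$ preserves the domination. For $e\not\subset\Lambda_{3n}$, it follows that
$$J_e\le\frac{\operatorname{Cov}_p(\mathbf 1_B,\omega_e)}{\phi_p(B)}\le C\sum_{i=1}^4\operatorname{Cov}_p(\mathbf 1_{\mathcal C_i},\omega_e).$$
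The second inequality applies FKG to the increasing function $\sum_i\mathbf 1_{\mathcal C_i}-\mathbf 1_B$, a device of Lebowitz [18]. By (10), (D2) and (D5), these edges contribute at most $C\Sigma(p)/\Delta(3n)\le Cn\Sigma(p)$. This proves the claim.

**Step 4: Void probabilities.**

The condition $3n\le\xi$ persists between $p$ and $p_c$. Integrating the claim and using (D4) gives
$$\left|\log\frac{\phi_p(T\text{ open})}{\phi_{p_c}(T\text{ open})}\right|\le CnU .$$
If $0\leftrightarrow\infty$, some site at distance $2n+1$ from the origin is joined to infinity outside $\Lambda_{2n}$. By (D3) and a union bound,
$$\phi_p(0\leftrightarrow\infty\mid T\text{ open})\le Cn\,m(\beta).$$
At $p_c$ this probability is zero. Finally, the logarithm of $p^{-|T|}$ changes by at most $Cn|\beta-\beta_c|$. Substituting these three bounds in (9) proves (15). ∎

### 4.4 Pooled configurations in all homological degrees

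#### Model and setup

We return to arbitrary $q,d\ge2$. Divide the lattice into pixels $B_x=bx+\{0,\dots,b-1\}^d$. *Max-pooling* replaces $X$ by $\{x:X\cap B_x\ne\emptyset\}$. Let $\mathcal Y$ be the complementary set of empty pixels.

Let $D_n^{0,b}$ be the barcode $D_n$ of the pooled cloud. For $1\le k\le d-1$, let $D_n^{k,b}$ be the degree-$k$ Vietoris–Rips barcode of $\mathbb Z^d\setminus(\mathcal Y\cap\Lambda_n)$. In positive degree, pixels outside the window are thus treated as occupied.

#### Results

**Theorem 5 (Equivalence with thermodynamics).** There is $b_0=b_0(q,d,I)$ such that the following holds for all $b\ge b_0$ and $0\le k\le d-1$. For each $\beta\in I$, the difference $\mathrm{PE}(D_n^{k,b})-\log|\Lambda_n|$ converges almost surely to a constant $E_{k,b}(\beta)$. For all $\beta<\beta'$ in $I$,
$$|E_{k,b}(\beta')-E_{k,b}(\beta)|\asymp\bigl(u(\beta')-u(\beta)\bigr)+\bigl(m(\beta')-m(\beta)\bigr),$$
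with constants that may depend on $b$. The function $E_{k,b}$ is decreasing for $k=0$ and increasing for $k\ge1$.

Thus $E_{k,b}$ and $u+m$ have the same discontinuity points and, up to constants, the same modulus of continuity at every point. Below $\beta_c$, the slope of $E_{k,b}$ is comparable to the specific heat in every dimension.

*Proof.* **Step 1: Volume against surface.**

Let $S(W)$ be the union of the inner vertex boundaries of the pixels $B_x$, $x\in W$. It has at most $2db^{d-1}|W|$ sites, and it is connected when $W$ is. By the Markov property,
$$v(W):=\mu_\beta(W\subset\mathcal Y)=z^{|W|}\,V(S(W)),$$
where $z=z(\beta)$ is the probability that the interior of a pixel is empty given that its boundary is. We have
$$z\le(1-\kappa)^{(b-2)^d},\qquad0\le\frac{d\log z}{d\beta}\le d\,b^d .$$

By subdividing $[\beta,\beta']$, it suffices to prove the comparison, with the stated signs, when $\delta\beta\le1/(d\,b^d)$. Then $z\le z'\le ez$, where $z'=z(\beta')$. Write
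$$\delta v(W)=\bigl(z'^{|W|}-z^{|W|}\bigr)V'(S(W))+z^{|W|}\,\delta V(S(W)).$$
Lemma 2 gives a number $Q=\exp(Cb^{d-1})$ such that, for nonempty connected $W$,
$$(z/Q)^{|W|}\le v(W)\le z^{|W|},\qquad(z/Q)^{|W|}\delta\tau\le\delta v(W)\le(zQ)^{|W|}\delta\tau.\tag{16}$$
For every fixed $i$, we have $zQ^i\to0$ as $b\to\infty$, uniformly on $I$.

**Step 2: Additivity of barcodes.**

For finite $Y\subset\mathbb Z^d$ and integer $r\ge1$, let $U_r(Y)$ be the union of the closed cubes of side $r$ centred on $\mathbb Z^d\setminus Y$. A point is outside $U_r(Y)$ exactly when all lattice points within distance $r/2$ of it lie in $Y$. Those lattice points form a nonempty box, so they lie in one component of $Y$.

Consequently, if $Y$ is the disjoint union of nonadjacent sets $Y_1,Y_2$, then $U_r(Y_1)$ and $U_r(Y_2)$ have union $\mathbb R^d$ and intersection $U_r(Y)$. Mayer–Vietoris gives, naturally in $r$,
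$$\tilde H_k(U_r(Y))\cong\tilde H_k(U_r(Y_1))\oplus\tilde H_k(U_r(Y_2)).\tag{17}$$

Moreover, $U_r(Y)$ is a translate of $U_1(Y^{[r]})$, where
$$Y^{[r]}=\{y:y+\{0,\dots,r-1\}^d\subset Y\}.$$
For $Y\neq\emptyset$, this is a proper subset of $Y$ when $r\ge2$, and it is empty when $r>|Y|$. The complex $U_1(Y^{[r]})$ is obtained from $\mathbb R^d$ by removing at most $3^d|Y|$ open cells. All its reduced Betti numbers are therefore at most $C|Y|$.

**Step 3: Positive degree.**

Let $k\ge1$. Let $\mathcal L(Y)=\sum\ell_i$ and $\mathcal A(Y)=\sum\ell_i\log\ell_i$ be computed from the degree-$k$ barcode of $\mathbb Z^d\setminus Y$. By Step 2, both are at most $C|Y|^3$ and are additive over components. Define
$$\hat{\mathcal L}(W)=\sum_{Y\subset W}(-1)^{|W\setminus Y|}\mathcal L(Y),$$
and define $\hat{\mathcal A}$ in the same way. These Möbius transforms are bounded by $C^{|W|}$ and vanish unless $W$ is nonempty and connected. Also $\mathcal L(Y)=\sum_{W\subset Y}\hat{\mathcal L}(W)$, and likewise for $\mathcal A$.

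There are at most $C^i$ translation classes of connected sets of size $i$. For large $b$, (16) makes the series
$$L=\sum_{[W]}\hat{\mathcal L}(W)v(W),\qquad A=\sum_{[W]}\hat{\mathcal A}(W)v(W)\tag{18}$$
absolutely convergent. They are the almost sure limits of $\mathcal L(\mathcal Y\cap\Lambda_n)/|\Lambda_n|$ and $\mathcal A(\mathcal Y\cap\Lambda_n)/|\Lambda_n|$. Indeed, the ergodic theorem applies to each class $[W]$. The terms with $|W|>i$ are bounded by ergodic averages of $\sum C^{|W|}\mathbf 1_{W\subset\mathcal Y}$, summed over connected $W\ni0$ with $|W|>i$, and the mean of this function tends to zero with $i$.

Some finite $Y$ has a nonempty barcode. For example, take a large box and delete from it the nonzero points of $\{-1,0,1\}^{k+1}\times\{0\}^{d-k-1}$. Then $U_1(Y)$ has a component homotopy equivalent to the $k$-sphere. Let $j$ be the least size of a set with a nonempty barcode. It does not depend on $b$.

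Both transforms vanish for $|W|<j$. For $|W|=j$ we have $\hat{\mathcal L}(W)=\mathcal L(W)\ge0$, with value at least $1$ for some $W$. For these sets, $|W^{[r]}|<j$ when $r\ge2$. Every bar therefore has length one, and $\hat{\mathcal A}(W)=0$.

By (16) and (18), for large $b$ we have $L\ge\frac12(z/Q)^j$ and
$$\tfrac12(z/Q)^j\,\delta\tau\le\delta L\le C\,\delta\tau,\qquad|\delta A|\le(CzQ)^{j+1}\delta\tau\le\tfrac12\delta L .$$
In particular the limit $E_{k,b}=\log L-A/L$ exists. Along the segment $(L_t,A_t)$ joining the two pairs of values,
$$\delta E_{k,b}=\int_0^1\frac{(1+A_t/L_t)\,\delta L-\delta A}{L_t}\,dt.\tag{19}$$
For fixed $b$ we have $c\le L_t\le C$ and $0\le A_t\le C$. Hence $\delta E_{k,b}\asymp\delta\tau$.

**Step 4: Degree zero.**

Proposition 1 gives the limit. The number of $r$-clusters of the pooled cloud in $\Lambda_n$ differs from $\dim\tilde H_0(U_r(\mathcal Y\cap\Lambda_n))$ by $O(rn^{d-1})$. We may therefore apply the expansion of Step 3 to
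$$\mathcal L(Y)=\sum_{r\ge1}\dim\tilde H_0(U_r(Y)),\qquad\mathcal A(Y)=\sum_{r\ge1}w_r\dim\tilde H_0(U_r(Y)).$$
The series (18) now represent $L-\rho$ and $A$, where $\rho=1-v(\{0\})$. Both start at $|W|\ge2$, since one empty pixel disconnects nothing. For large $b$, (16) gives
$$\tfrac12(z/Q)\,\delta\tau\le-\delta L\le C\,\delta\tau,\qquad|\delta A|\le(CzQ)^2\delta\tau\le\tfrac12|\delta L| .$$
Formula (19) then yields $-\delta E_{0,b}\asymp\delta\tau$. ∎

## 5 Conclusions

In the Ising and Potts models, persistence weights stay dispersed at every temperature, yet the constant term of persistent entropy carries the thermodynamic singularity. The link is through void probabilities. For raw configurations, it gives the order of every Potts transition, the Ising critical point and magnetic exponents in every dimension, and the planar thermal singularity. For pooled configurations, it gives a two-sided comparison in all degrees.

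The results have limits. They concern the maximum norm, which enters through Lemma 1 and the nerve description. For raw configurations we treat only degree zero, and in $d\ge3$ we compare with the specific heat only from below. Theorem 3(a) does not exclude singularities of higher derivatives, for instance at percolation thresholds of the cloud. The constants in Theorem 5 deteriorate rapidly with the pixel size. Euclidean filtrations and higher degrees without pooling are not covered here.
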